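# A Reduction of $P_*(\kappa)$ Linear Complementarity Problems to Linear Optimization in $\mathrm{poly}(n,\kappa)$ Real Operations

Claude

*Autonomous unpublished manuscript*

**Abstract** Many algorithms for linear optimization (LO) have been extended, one at a time, to $P_*(\kappa)$ linear complementarity problems (LCPs). We prove that every exact LO algorithm can be extended, in the real-number model with square roots. Given $\kappa$, a $P_*(\kappa)$ LCP of order $n$ with arbitrary real data is solved exactly by $O(n^4)$ LO problems, $O(n^2)$ rational $P_*(\kappa)$ LCPs of length $O(n^3\log(n(2+\kappa)))$, and $O(n^6+n^4\log(2+\kappa))$ further operations. Apart from the LO problems, the total work is $\sqrt{1+\kappa}\,\mathrm{poly}(n,\log(2+\kappa))$, whatever the data. Hence, in this model, $P_*(\kappa)$ LCPs can be solved in $\mathrm{poly}(n,\kappa)$ operations if and only if LO can be solved in a number of operations polynomial in its dimensions. For fixed $\kappa$ we also obtain, unconditionally, a randomized algorithm with $2^{O(\sqrt{n\log n})}$ expected operations.

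**Keywords** $P_*(\kappa)$ linear complementarity problems; linear optimization; predictor-corrector algorithm; data-independent complexity.

**MR(2020) Subject Classification** 90C33; 90C05; 90C60

## 1. Introduction

The class $P_*(\kappa)$ was introduced by Kojima et al. [2], and the union of these classes is the class of sufficient matrices [3]. Most algorithms for the corresponding linear complementarity problems (LCPs) began as algorithms for linear optimization (LO). Our starting point is the paper [1] of Li, Zhang and Zhou, who transferred the Mehrotra-type algorithm of Salahi and Terlaky [4] in this way. Liu and Potra [5] obtained $O((1+\kappa)\sqrt nL)$ iterations without knowledge of $\kappa$, where $L$ is the length of the data. More recently, E.-Nagy and Végh [6] replaced $\kappa$ by its best value under row scaling, and Ma, Végh and Vladu [7] lowered the dependence on $\kappa$ to a square root. Each transfer needs its own analysis, and each of these bounds contains $L$ or the logarithm of the required gap reduction.

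Removing this factor for LO is the ninth problem of Smale [8]. It cannot be done by following the logarithmic central path [9]. Bounds that depend only on the constraint matrix are known for LO [10, 11] and for separable convex quadratic optimization [12]. LO is also known to reduce to a minimum norm point problem [13]. Randomized subexponential bounds that do not depend on the data are available for LO [14, 15] and for some convex problems [16]. For $\kappa>0$, the data-independent bounds that we know, such as those of [17] for $P$-matrices, are exponential in $n$.

In this paper we show that the whole dependence on the data can be passed to an LO subroutine. We count arithmetic operations, comparisons and square roots of real numbers. Given an integer $K\ge1+4\kappa$, a $P_*(\kappa)$ LCP is solved exactly, or found infeasible, by

- $O(n^4)$ LO problems with $O(n)$ variables and constraints;
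- $O(n^2)$ rational $P_*(\kappa)$ LCPs, each of total length $O(n^3\log(2nK))$;
- $O(n^6+n^4\log K)$ further operations.

This is Theorem 3.7. It assumes neither an interior point nor strict complementarity. The rational LCPs are short enough for existing algorithms, so every data-independent bound for LO gives one for $P_*(\kappa)$ LCPs. Section 4 draws the consequences, removes the need to know $\kappa$ at the cost of a logarithmic factor, and bounds the length of the numbers when the input is rational.

The method grew out of the appendix of [1]. There, following Güler and Ye [18], some variables keep their order of magnitude near a solution, while their partners have the order of the gap. In a degenerate pair, both variables have the order of the square root of the gap [19]. These statements involve constants that depend on the data. Our Lemma 3.1 is a substitute that holds far from the solution, with constants depending only on $n$ and $\kappa$. It shows that when an LO problem fails to make the gap small, its solution reveals the ratio $x_i/s_i$ of one more pair. We also use three known ideas: the alternation of long steps with a bounded number of events [11], coordinatewise maxima as a proxy for the central path [20], and the replacement of long data by short data [10, 21].

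The following notation is used. The 2-norm is $\|\cdot\|$, the all-one vector is $e$, and $t^+=\max\{t,0\}$. We write $z=(x,s)\in R^{2n}$. The partner of an index $i\le n$ is $i'=i+n$, and $(i')'=i$. For an index set $S$ we put $S'=\{j':j\in S\}$. Finally,
$$\pi_i(z)=z_iz_{i'}\quad(1\le i\le n),\qquad p(z)=\max_i\pi_i(z).$$

## 2. Preliminaries

For $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for $(x,s)$ with
$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x^{\rm T}s=0.\tag{1}$$

**Definition 2.1** *For $\kappa\ge0$ and $v\in R^n$ let $\phi(v)=\sum_i(v_i+4\kappa v_i^+)$. The matrix $M$ is a $P_*(\kappa)$ matrix if $\phi(\pi(x,Mx))\ge0$ for all $x\in R^n$. The least such $\kappa$ is the handicap of $M$.*

**Remark 2.1** Convexity is lost for every $\kappa>0$. For $a>1$ let
$$M=\begin{pmatrix}0&a&-1\\-1&0&a\\a&-1&0\end{pmatrix}.$$
The numbers $x_1x_2$, $x_2x_3$, $x_3x_1$ cannot all be negative. By cyclic symmetry suppose $x_3x_1\ge0$. The products $\pi_i=x_i(Mx)_i$ then satisfy $\pi_1+a\pi_2+a^2\pi_3=(a^3-1)x_3x_1\ge0$, so $M$ is a $P_*((a^2-1)/4)$ matrix. No positive scaling of rows and columns makes $M$ positive semidefinite: the result would be skew-symmetric and hence singular, whereas $\det M=a^3-1$. For $q=0$ the gap $x^{\rm T}s$ is strictly concave on each plane $e^{\rm T}x=\text{const}$.

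An *operation* is an addition, subtraction, multiplication, division, comparison or square root of real numbers. The LO subroutine returns an optimal solution or reports that there is none. All our LO problems have $O(n)$ variables and constraints. For $t>0$, the symbol $[t]$ denotes any number in the interval $[t/2,t]$. One may take $[t]=t$ except in Theorem 4.3.

Let $K\ge1+4\kappa$ be an integer. A *short problem* is an LCP of order at most $n$ whose matrix is both a $P$-matrix and a $P_*(\kappa)$ matrix, and whose data are rational with total length $O(n^3\log(2nK))$.

We work with an affine subspace $\mathcal V\subseteq R^{2n}$, its direction space $\mathcal L$, and the polyhedron $\mathcal F=\{z\in\mathcal V:z\ge0\}$. A *solution* is a point $z\in\mathcal F$ with $p(z)=0$. We call $\mathcal V$ *regular* if

- (R1) $\phi(\pi(\Delta))\ge0$ for all $\Delta\in\mathcal L$;
- (R2) for every positive $v\in R^n$ there is $z\in\mathcal F$ with $\pi(z)=v$.

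Kojima et al. [2, Chapter 4] proved that $\{(x,s):s=Mx+q\}$ satisfies (R2) whenever $M$ is a $P_*(\kappa)$ matrix and this space contains a positive point. The next estimates are standard; see [2] and [1, Lemma 6.1].

**Lemma 2.2** *Suppose that $\mathcal V$ satisfies* (R1). *Then*

1) *$\sum_{j=1}^{2n}z_jw_{j'}\le Kn\,(p(z)+p(w))$ for all $z,w\in\mathcal F$;*

2) *$\|\Delta\|^2\le K\|\Delta x+\Delta s\|^2$ for all $\Delta=(\Delta x,\Delta s)\in\mathcal L$;*

3) *if $\mathcal V$ is regular, a solution exists, and $\mathcal L=\{(Tr,r-Tr):r\in R^n\}$ for some matrix $T$.*

**Proof** 1) We have
$$\pi_i(z-w)=\pi_i(z)+\pi_i(w)-z_iw_{i'}-z_{i'}w_i,$$
so $\pi_i(z-w)^+\le\pi_i(z)+\pi_i(w)$. Substitute both relations into (R1).

2) Let $r=\Delta x+\Delta s$. Since $\pi_i(\Delta)\le r_i^2/4$, condition (R1) gives $\sum_i\pi_i(\Delta)\ge-\kappa\|r\|^2$. Therefore $\|\Delta\|^2\le(1+2\kappa)\|r\|^2$.

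3) For $0<\mu\le1$ choose a point of $\mathcal F$ with $\pi=\mu e$. These points are bounded by 1), and any accumulation point for $\mu\to0$ is a solution. By 2), the map $\Delta\mapsto\Delta x+\Delta s$ is injective on $\mathcal L$. By (R2), a polynomial image of $\mathcal V$ contains an open subset of $R^n$, so $\dim\mathcal L\ge n$. Thus the map is bijective. □

The following lemma, proved in the Appendix, disposes of the interior point condition.

**Lemma 2.3** *Let $M$ be a $P_*(\kappa)$ matrix. With $O(n)$ LO problems and $O(n^3)$ operations, one can show that* (1) *is infeasible, or solve it, or construct a regular subspace of $R^{2m}$, $1\le m\le n$, together with a positive point in it. In the last case, one more LO problem turns any solution for that subspace into a solution of* (1).

## 3. Algorithm and complexity analysis

Until Theorem 3.7, $\mathcal V\subseteq R^{2n}$ is regular and $z^*$ is a fixed solution, used only in the analysis. Put
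$$A=16Kn,\qquad B=A^{10}.$$
A point $w\in\mathcal F$ is *balanced* if $\pi_i(w)\ge A^{-9}p(w)>0$ for all $i$. By 1) of Lemma 2.2,
$$w\text{ balanced},\quad z\in\mathcal F,\quad p(z)\le2p(w)\qquad\Longrightarrow\qquad z\le Bw.\tag{2}$$

The algorithm uses three procedures. Predict attempts a long step, given a guess $S$ of the variables that will keep their size. Correct restores balance. Reduce lowers $p$ by a fixed power of $B$, using one short problem.

**Algorithm 1**

> **Input:** a regular subspace $\mathcal V$; a positive point $z^{\rm in}\in\mathcal V$; an integer $K\ge1+4\kappa$.
>
> Set $w^0=\mathrm{Correct}(z^{\rm in},u)$, where $u_j=3Kn\,p(z^{\rm in})/z^{\rm in}_{j'}$. Let $\mathcal C$ be the empty family.
>
> **for** $k=0,1,2,\dots$ **do**
>
> (Predictor Step) Among $w^k$ and the points $\mathrm{Predict}(w^k,S)$, $S\in\mathcal C$, let $z^k$ have the least value of $p$. If $p(z^k)=0$, return $z^k$.
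>
> (Corrector Step) Set $y^k=\mathrm{Correct}(z^k,Bw^k)$ and $w^{k+1}=\mathrm{Correct}(\mathrm{Reduce}(y^k),Bw^k)$.
>
> (Update) Set $S_k=\{j:w_j^{k+1}\ge B^{-3}w_j^k\}$. Replace $\mathcal C$ by $\{S\cap S_k:S\in\mathcal C\}\cup\{S_k\}$.
>
> **end**

**Procedure Predict$(w,S)$**

> Set $\mathcal Q=\{z\in\mathcal F:z\le Bw\}$ and $J=\emptyset$. Repeat the following steps.
>
> (P1) By Lemma 3.2, find $z\in\mathcal Q$ at which
> $$f(z)=\sum_{j\in S}w_jz_{j'}+\Big(\sum_{j\in J}z_j/a_j\Big)^2$$
> is at most three times its minimum over $\mathcal Q$.
>
> (P2) Choose $i\le n$ with $\pi_i(z)=p(z)$. If $p(z)=0$ or $i\in S\cup S'\cup J$, return the point with the least $p$ among all points found in (P1).
>
> (P3) Add $i$ and $i'$ to $J$. Set $a_i=[\sqrt{z_i/z_{i'}}\,]$ and $a_{i'}=1/a_i$.

**Procedure Correct$(z,u)$**

> Set $\mu=p(z)$ and $H=\emptyset$. Repeat the following steps.
>
> (C1) Maximize each of the $2n$ coordinates over $\{y\in\mathcal F:y\le u\}$. Let $\hat z$ be the average of the $2n$ maximizers.
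>
> (C2) For $i\le n$, $i\notin H$, let $\theta_i=[\theta_i^*]$, where $\theta_i^*$ is the positive root of $\pi_i(z+\theta\hat z)=2\mu$. Let $\theta$ be the least of $A^{-3}$ and these $\theta_i$. Set $y=(1-\theta)z+\theta\hat z$.
>
> (C3) If $\theta=A^{-3}$, return $y$. Otherwise choose $i$ with $\theta_i=\theta$, add it to $H$, and set $u_j=[2Ay_j]$ for $j=i,i'$.

Reduce is described in the proof of Lemma 3.5.

We begin with the main estimate. If $c$ is balanced, Lemma 2.2 lets $z_j/c_j$ grow linearly with $p(z)/p(c)$. When the variables that are already near their final size, and their partners, are kept under control, the growth is only that of a square root.

**Lemma 3.1** *Let $c$ be balanced, and let $Y=Y'$ be an index set with $z_j^*\le c_j/2$ for all $j\in Y$. Suppose that $z\in\mathcal F$ and $t\ge1$ satisfy*
$$p(z)\le t^2p(c)/B,\qquad z_j\le tc_j\quad(j\notin Y).$$
*Then $z\le\frac12B^3t\,c$.*

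**Proof** Let $\mu=p(c)$, and let a bar denote componentwise division by $c$. By (2), $\bar z^*\le Be$. Since $c$ is balanced, $\bar z_j\bar z_{j'}\le t^2$ for all $j$. We apply (R1) to
$$\Delta=(z-z^*)-t(c-z^*)\in\mathcal L.$$
Its scaled entries are $\bar\Delta_j=\bar z_j-b_j$, where $b_j=t-(t-1)\bar z_j^*$.

For $j\notin Y$ we have $-t\le\bar\Delta_j\le Bt$. For $j\in Y$ we have $t/2\le b_j\le t$. If a pair in $Y$ has $\bar\Delta_j\bar\Delta_{j'}>0$, then this product is at most $\bar z_j\bar z_{j'}$ or at most $b_jb_{j'}$, and hence at most $t^2$. Consequently
$$\sum_i\pi_i(\Delta)^+\le n\mu B^2t^2.$$
By (R1), no $\pi_i(\Delta)$ is less than $-Kn\mu B^2t^2$.

Suppose that $\bar z_j>4t$ for some $j$. Then $j\in Y$ and $\bar z_{j'}<t/4$. Thus $\bar\Delta_j\ge\frac34\bar z_j$ and $\bar\Delta_{j'}\le-t/4$. Using $c_jc_{j'}\ge A^{-9}\mu$, we get
$$\tfrac3{16}A^{-9}\mu\,t\,\bar z_j\le Kn\mu B^2t^2,$$
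that is, $\bar z_j\le B^3t/3$. As $4t\le B^3t/2$, the lemma follows. □

Step (P1) has to weigh a linear term against a square, without knowing the order of magnitude of either. A search for that order would depend on the data. The next lemma avoids it.

**Lemma 3.2** *Let $\mathcal Q=\{z:Gz\ge h\}$ be nonempty and bounded, and suppose that $\alpha^{\rm T}z\ge0$ and $\beta^{\rm T}z\ge0$ on $\mathcal Q$. Put $f(z)=\alpha^{\rm T}z+(\beta^{\rm T}z)^2$. The LO problem*
$$\min_{z,\lambda}\ \big\{\beta^{\rm T}z:\ Gz\ge h,\ \ \lambda\ge0,\ \ G^{\rm T}\lambda=\alpha+2(\beta^{\rm T}z)\beta,\ \ \alpha^{\rm T}z\le h^{\rm T}\lambda\big\}\tag{3}$$
*has an optimal solution, and every optimal solution satisfies $f(z)\le3\min_{\mathcal Q}f$.*

**Proof** Let $z^\circ$ minimize $f$ over $\mathcal Q$, with multiplier vector $\lambda^\circ$. Complementary slackness gives
$$h^{\rm T}\lambda^\circ=\alpha^{\rm T}z^\circ+2(\beta^{\rm T}z^\circ)^2\ge\alpha^{\rm T}z^\circ.$$
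So $(z^\circ,\lambda^\circ)$ is feasible for (3), whose objective is bounded below. An optimal $(z,\lambda)$ satisfies $0\le\beta^{\rm T}z\le\beta^{\rm T}z^\circ$ and
$$\alpha^{\rm T}z\le h^{\rm T}\lambda\le\lambda^{\rm T}Gz^\circ=\alpha^{\rm T}z^\circ+2(\beta^{\rm T}z)(\beta^{\rm T}z^\circ).$$
Hence $f(z)\le\alpha^{\rm T}z^\circ+3(\beta^{\rm T}z^\circ)^2\le3f(z^\circ)$. □

We can now show that Predict competes with every balanced point $c$ for which the guess $S$ is right, however small $p(c)$ may be. The procedure does not know $c$.

**Theorem 3.3** *Predict$(w,S)$ solves at most $n+1$ LO problems. Let $w$ and $c$ be balanced, with $p(c)\le p(w)$, and suppose that*

a) *$c_j\ge B^{-3}w_j$ for all $j\in S$;*

b) *$z_j^*\le c_j/2$ for all $j\notin S\cup S'$.*

*Then the returned point satisfies $p\le B^{24}p(c)$.*

**Proof** Each pass except the last adds a new pair to $J$, which gives the count.

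Let $\mu=p(c)$. By (2) we have $c\le Bw$, so $c\in\mathcal Q$. Assume, for a contradiction, that every point $z$ found in (P1) has $p(z)>B^{24}\mu$. We show by induction that the procedure never returns and that
$$a_j\le B^4c_j/\sqrt\mu\qquad(j\in J).\tag{4}$$

Suppose that (4) holds at the start of a pass. For $j\in J$ we get $c_j/a_j=c_ja_{j'}\le B^4\sqrt\mu$. Together with a), this gives
$$f(z)\le3f(c)\le3(nB^3+4n^2B^8)\mu\le B^{10}\mu.$$
It follows that
$$z_j\le Bw_j\le B^4c_j,\qquad z_{j'}\le\frac{B^{10}\mu}{w_j}\le\frac{B^{11}\mu}{c_j}\le B^{12}c_{j'}\qquad(j\in S),$$
and
$$z_j\le a_jB^5\sqrt\mu\le B^9c_j\qquad(j\in J).$$
Thus $z_j\le B^{12}c_j$ on $S\cup S'\cup J$, and the pairs in this set have products at most $B^{24}\mu$. The index $i$ chosen in (P2) therefore lies outside it, and the procedure goes on to (P3).

Apply Lemma 3.1 with $Y$ the complement of $S\cup S'$ and $t=\sqrt{Bp(z)/\mu}>B^{12}$. For $j=i,i'$ we obtain
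$$a_j\le2\sqrt{z_j/z_{j'}}=\frac{2z_j}{\sqrt{p(z)}}\le\frac{B^3t\,c_j}{\sqrt{p(z)}}\le\frac{B^4c_j}{\sqrt\mu}.$$
So (4) is preserved. But the procedure returns within $n+1$ passes, a contradiction. □

The next two lemmas concern the corrector step.

**Lemma 3.4** *Let $z\in\mathcal F$ with $\mu=p(z)>0$, and suppose that*
$$\zeta\le u\quad\text{for every }\zeta\in\mathcal F\text{ with }p(\zeta)\le2\mu.\tag{5}$$
*Then Correct$(z,u)$ solves at most $2n(n+1)$ LO problems and returns $y\in\mathcal F$ with*
$$64A^{-8}\mu\le\pi_i(y)\le2\mu\qquad(1\le i\le n).$$
*In particular, $y$ is balanced.*

**Proof** There are at most $n+1$ passes. We show that (5) remains true, and that $u_iu_{i'}\le8A^2\mu$ for $i\in H$.

By (R2) there is $c\in\mathcal F$ with $\pi(c)=\mu e$. By (5), it is feasible for the problems in (C1). Hence $\hat z\ge c/(2n)>0$, and the roots in (C2) exist.

For $i\notin H$ we have $\pi_i(y)\le\pi_i(z+\theta\hat z)\le2\mu$. For $i\in H$, the inequalities $z,\hat z\le u$ give
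$$\pi_i(y)\le\mu+2\theta u_iu_{i'}\le\mu+16\mu/A\le2\mu.$$
Thus $p(y)\le2\mu$ in every pass.

If $i$ is added to $H$, then $y\ge\frac12(1-\theta)(z+\theta_i^*\hat z)$, so $\pi_i(y)\ge\mu/4$. Let $\zeta$ be as in (5) and $j\in\{i,i'\}$. Lemma 2.2 gives
$$\zeta_jy_{j'}\le4Kn\mu\le Ay_jy_{j'}.$$
Hence $\zeta_j\le Ay_j\le[2Ay_j]$, which preserves (5). The new bounds satisfy $u_iu_{i'}\le4A^2\pi_i(y)\le8A^2\mu$.

On return, $y\ge A^{-3}c/(2n)\ge8A^{-4}c$, which gives the lower bound. □

Rounding a $P_*(\kappa)$ matrix can destroy sufficiency. In Reduce we round the matrix $T$ of Lemma 2.2 instead, and add a small regularization that preserves $\kappa$.

**Lemma 3.5** *From a balanced point $y$ one can compute a positive point $z=\mathrm{Reduce}(y)\in\mathcal F$ with $p(z)\le B^{-25}p(y)$, using one short problem and $O(n^3+n^2\log A)$ operations.*

**Proof** Apply the scaling $(x_i,s_i)\mapsto(x_i/y_i,\ s_iy_i/p(y))$ for $1\le i\le n$. It divides all products by $p(y)$ and preserves regularity. So we may assume that $p(y)=1$ and $A^{-9}e\le y\le e$.

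Compute $T$ for the scaled subspace. By Lemma 2.2, $\|T\|\le\sqrt K$. Let $\varepsilon=B^{-28}$ and $\eta=B^{-29}$. Round the entries of $T$ and $y$ up to multiples of $\eta$, obtaining $\tilde T$ and $\tilde y$. Bisection does this in $O(\log A)$ operations per entry, and we still have $A^{-9}e\le\tilde y\le e$. Define
$$\Phi(r)=(\tilde Tr+\varepsilon r,\ r-\tilde Tr+\varepsilon r).$$

Write $\Delta=(Tr,r-Tr)$ and $g=(\tilde T-T)r$. Then
$$\pi_i(\Phi(r))=\pi_i(\Delta)+(\varepsilon+\varepsilon^2)r_i^2+\xi_i,\qquad\xi_i=g_i(\Delta_{i'}-\Delta_i)-g_i^2.$$
From $\|g\|\le n\eta\|r\|$ and $\|\Delta\|\le\sqrt K\|r\|$ we get $\|\xi\|_1\le3Kn\eta\|r\|^2$. Each summand of $\phi$ is increasing, with slopes between $1$ and $K$. Hence, for $r\ne0$,
$$\phi(\pi(\Phi(r)))\ge(\varepsilon-3K^2n\eta)\|r\|^2>0.\tag{6}$$

In particular $\Phi(r)$ has a positive product, so $\tilde T+\varepsilon I$ is nonsingular. The affine space $\tilde y+\Phi(R^n)$ is therefore $\{s=\tilde Mx+\tilde q\}$, where
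$$\tilde M=((1+\varepsilon)I-\tilde T)(\tilde T+\varepsilon I)^{-1}$$
and $\tilde q$ is determined by $\tilde y$. By (6), $\tilde M$ is a $P$-matrix and a $P_*(\kappa)$ matrix. By Cramer's rule, every entry of $\tilde M$ and $\tilde q$ has length $O(n\log A)$. This is a short problem.

Let $\tilde z=\tilde y+\Phi(r)$ be its unique solution. Part 1) of Lemma 2.2, applied to $\tilde z$ and $\tilde y$, gives $\|\tilde z\|_1\le KnA^9=B/16$. The two halves of $\tilde z-\tilde y$ add up to $(1+2\varepsilon)r$, so $\|r\|_1\le B/8$. The point $\check z=y+(Tr,r-Tr)$ lies in $\mathcal V$ and satisfies
$$\|\check z-\tilde z\|_\infty\le\eta+(\eta+\varepsilon)B/8\le B^{-27}.$$

Put $z=(1-B^{-26})\check z+B^{-26}y$. Every coordinate of $z$ is at least $B^{-26}A^{-9}-B^{-27}>0$ and at most $B/2$. In each pair one coordinate of $\tilde z$ vanishes, and the corresponding coordinate of $z$ is at most $2B^{-26}$. Thus $p(z)\le B^{-25}$. Undoing the scaling completes the proof. □

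It remains to show that the family $\mathcal C$ contains a right guess often enough.

**Theorem 3.6** *Algorithm 1 returns an exact solution within $(n+1)(n+2)$ iterations. At all times $|\mathcal C|\le n+1$.*

**Proof** Condition (5) holds in the first call of Correct by Lemma 2.2, and in later calls by (2). Call iteration $k$ *complete* if it produces $w^{k+1}$. By Lemmas 3.4 and 3.5, all $w^k$ are balanced and $p(w^{k+1})\le4B^{-25}p(z^k)$. In the rest of the proof we need only balance and
$$p(w^{k+1})<B^{-24}p(z^k)\le B^{-24}p(w^k).\tag{7}$$

These facts give $\pi_i(w^{k+1})<B^{-23}\pi_i(w^k)$ for all $i$. Hence $S_k$ contains at most one index of each pair, and $|S_k|\le n$. In iteration $k$,
$$\mathcal C=\{S_l\cap\dots\cap S_{k-1}:0\le l<k\}.$$
This is a chain of sets of size at most $n$, so $|\mathcal C|\le n+1$.

Define the increasing sequence of sets
$$F_k=\{j:\ z_j^*>w_j^l/2\ \text{ for some }l\le k\}.$$
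They lie in the support of $z^*$, so $|F_k|\le n$. If $j\in F_k$, with witness $l$, and iteration $m\ge k$ is complete, then (2) gives
$$w_j^m\le Bw_j^l<2Bz_j^*\le2B^2w_j^{m+1}.$$
Therefore
$$F_k\subseteq S_m\qquad(m\ge k).\tag{8}$$

Suppose that the iterations $l,\dots,l+n+1$ are complete and that $F_{l+n+2}=F_l$. Fix $k$ with $l<k\le l+n+1$, and let $S=S_l\cap\dots\cap S_{k-1}$. This set is tried in iteration $k$. By (8), $S\supseteq F_l=F_{k+1}$, so condition b) of Theorem 3.3 holds for $w=w^k$ and $c=w^{k+1}$. If $S\subseteq S_k$, then a) holds too, and $p(z^k)\le B^{24}p(w^{k+1})$, contrary to (7). Thus $S\cap S_k$ is a proper subset of $S$.

We have obtained $n+1$ successive strict decreases of a set with at most $n$ elements, which is impossible. So $F_k$ grows in every block of $n+2$ complete iterations. It can grow at most $n$ times, and hence fewer than $(n+1)(n+2)$ iterations are complete. The iteration that is not complete returns a solution. □

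We arrive at the main result.

**Theorem 3.7** *Let $M\in R^{n\times n}$ be a $P_*(\kappa)$ matrix, let $q\in R^n$, and let an integer $K\ge1+4\kappa$ be given. Problem* (1) *can be solved exactly, or shown to be infeasible, with $O(n^4)$ LO problems having $O(n)$ variables and constraints, at most $(n+1)(n+2)$ short problems, and $O(n^6+n^4\log K)$ further operations, square roots included.*

**Proof** Apply Lemma 2.3 and then Algorithm 1. An iteration calls Predict at most $n+1$ times, Correct at most twice, and Reduce at most once. It therefore uses $O(n^2)$ LO problems, each set up in $O(n^2)$ operations. The bounds follow from Lemma 3.5 and Theorem 3.6. □

## 4. Consequences and rational data

To solve the short problems we use [7, Theorem 1.2]. It states that a rational sufficient LCP of length $\ell$ and handicap $\kappa$ can be solved with
$$O\big(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}\,(\ell+\log(2+\kappa))\big)$$
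linear systems and $O(\log(2+\kappa))$ feasibility problems on faces of its feasible polyhedron. For a short problem these feasibility problems have short data, so an ordinary polynomial LO algorithm handles them. The classical algorithm of [2] could be used instead, with $1+\kappa$ in place of $\sqrt{1+\kappa}$ below.

The authors of [1] point out that the handicap is usually unknown. Here this costs only a logarithmic factor.

**Corollary 4.1** *Let $M$ be a real sufficient matrix with unknown handicap $\kappa$. For every real $q$, problem* (1) *can be solved exactly, or shown to be infeasible, with $O(n^4\log(2+\kappa))$ LO problems and $\sqrt{1+\kappa}\,\mathrm{poly}(n,\log(2+\kappa))$ further operations.*

**Proof** Lemma 2.3 does not use $K$. After applying it, run Algorithm 1 for $K=1,2,4,\dots$, solving the short problems by [7]. Abandon a run if a step is undefined, or if the run exceeds the bounds valid for $P_*((K-1)/4)$ matrices. Accept a point only after checking that it is a solution. The process ends no later than the first $K\ge1+4\kappa$. Summing the bounds proves the claim. □

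**Corollary 4.2** *The following hold in the real-number model with square roots.*

1) *Sufficient LCPs can be solved in a number of operations polynomial in $n$ and the handicap if and only if LO problems can be solved in a number of operations polynomial in their dimensions.*

2) *A randomized algorithm solves every sufficient LCP with handicap $\kappa$ in an expected number of operations at most*
$$2^{O(\sqrt{n\log n})}\log(2+\kappa)+\sqrt{1+\kappa}\ \mathrm{poly}(n,\log(2+\kappa)).$$
*This is $2^{o(n)}$ whenever $\kappa\le2^{o(n)}$.*

**Proof** One direction of 1) is Corollary 4.1. For the other, the optimality conditions of an LO problem form an LCP with a skew-symmetric matrix, whose handicap is zero. For 2), use the algorithm of [15] as the subroutine. It solves an LO problem with $O(n)$ variables and constraints in $2^{O(\sqrt{n\log n})}$ expected operations. □

We finally show that, for rational data, the reduction does not rely on very long numbers. From now on $[t]$ is the largest power of two not exceeding $t$. For a rational $t>0$ of length $\ell$, both $[t]$ and $[\sqrt t\,]$ can be found from the binary lengths of the numerator and denominator and $O(1)$ comparisons. They can also be found with $O(\log(\ell+2))$ arithmetic operations and comparisons, by repeated squaring and bisection on the exponent.

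**Theorem 4.3** *In Theorem 3.7, let $M$ and $q$ be rational with total length $L$, and let the LO subroutine return answers of length polynomial in that of its input. Then the reduction can be carried out, within the same bounds, so that all numbers are rational and have length $\mathrm{poly}(L,\log K)$. Square roots are replaced by the operations $t\mapsto[t]$ and $t\mapsto[\sqrt t\,]$.*

**Proof** In this proof, "polynomial" refers to $L+\log K$. The subspace and the point produced by Lemma 2.3 have polynomial length. The equation in (C2) has the form $b_2\theta^2+b_1\theta=b_0$ with positive coefficients. Its positive root is within a factor two of $\min\{b_0/b_1,\sqrt{b_0/b_2}\}$, so $[\theta_i^*]$ takes $O(1)$ of the permitted operations. We make two changes to the algorithm.

First, we test each $w^k$ and each point found in (P1). Given such a point $z$, let $N$ contain the index of a smaller coordinate from each pair. Minimize $\sum_{j\in N}\zeta_j$ over $\zeta\in\mathcal F$, and stop with a solution if the minimum is zero. The minimum is at most $n\sqrt{p(z)}$, and it is attained at a vertex of $\mathcal F$. So if the algorithm continues, then $p(z)\ge2^{-\ell}$ for a fixed polynomial $\ell$.

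Second, before $S_k$ is computed, we replace $w^{k+1}$ by the point that the LO subroutine finds in
$$\{\zeta\in\mathcal F:\ [w_j^{k+1}]\le\zeta_j\le2[w_j^{k+1}]\ \text{ for all }j\}.\tag{9}$$
Each product changes by a factor of at most four. By the bounds in Lemma 3.4, the new point is balanced and satisfies $p\le16B^{-25}p(z^k)$. Thus (7) and Theorem 3.6 remain valid.

Next we check that lengths do not accumulate over the passes of a procedure. In Predict, the only numbers carried into later LO problems are the $a_j$. They are powers of two, and their exponents are controlled by $z\le Bw$ and $z_iz_{i'}\ge2^{-\ell}$. In Correct, the only numbers carried over are the new $u_j$, also powers of two. If $u^0$ is the initial bound, the proof of Lemma 3.4 gives $\mu/(4u^0_{j'})\le y_j\le u_j^0$ when $u_j$ is set, which controls their exponents. Reduce uses only bisection, Gaussian elimination and the solution of a short problem. Hence all numbers in iteration $k$ have length polynomial in $L+\log K$ and the length of $w^k$.

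Finally, suppose that $w^k$ does not stop the algorithm at the test. It is balanced, $p(w^k)\ge2^{-\ell}$, and $w^k\le Bw^0$. So the logarithms of its coordinates are bounded in absolute value by a polynomial independent of $k$. The same holds for the exponents in the system (9) from which $w^k$ was obtained. Therefore $w^k$ has polynomial length, uniformly in $k$. □

## 5. Conclusion

We have reduced $P_*(\kappa)$ LCPs with real data to LO problems and to $P_*(\kappa)$ LCPs with short rational data. This separates two difficulties. The size of the numbers matters only in the LO problems, and $\kappa$ has more than a logarithmic effect only in the short problems. In particular, a polynomial algorithm for rational $P$-matrix LCPs would remove the factor $\sqrt{1+\kappa}$ from Corollary 4.1.

The result is theoretical: the powers of $B$ are large, and we claim no practical efficiency. The reduction uses square roots, or rounding to powers of two for rational data. With only the four arithmetic operations and comparisons, its operation count on rational data grows by a factor $O(\log(L+\log K))$, while the number of LO problems stays the same. We do not know whether this factor can be removed, nor whether $\kappa$ can be replaced by the optimized handicap of [6].

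## 6. Appendix

**Proof of Lemma 2.3** Let $\mathcal V=\{(x,s):s=Mx+q\}$. One LO problem decides whether $\mathcal F$ is empty. Suppose that it is not. Maximize $\min\{z_j,1\}$ over $\mathcal F$ for each $j$, and average the maximizers. This yields the set $Z$ of coordinates that vanish on $\mathcal F$, and a point $z^\circ\in\mathcal F$ that is positive outside $Z$.

Let $E$ be the complement of $Z\cup Z'$. If $E=\emptyset$, then $z^\circ$ solves (1). Otherwise define
$$\mathcal V_E=\{z_E:\ z\in\mathcal V,\ z_Z=0\}.$$
Gaussian elimination gives a description of this space, and it contains the positive point $z_E^\circ$. It satisfies (R1), because all omitted products vanish on directions with $\Delta_Z=0$.

To prove (R2), fix a positive $v\in R^n$. For $0<\varepsilon\le1$, the space $\mathcal V+\varepsilon e$ belongs to an LCP with the same matrix $M$, and it contains the positive point $z^\circ+\varepsilon e$. By the result of [2] quoted in Section 2, it contains a positive point $z^\varepsilon$ with $\pi(z^\varepsilon)=v$. By 1) of Lemma 2.2, the numbers $z_j^\varepsilon(z^\circ_{j'}+\varepsilon)$ are bounded independently of $\varepsilon$. Hence, as $\varepsilon\to0$,
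$$z_j^\varepsilon=O(1)\quad(j\notin Z'),\qquad z_j^\varepsilon=O(1/\varepsilon)\quad(j\in Z').$$

Let $j\in Z$. By LO duality there is $\lambda\ge0$ with $z_j+\lambda^{\rm T}z=0$ for all $z\in\mathcal V$. Applying this to $z^\varepsilon-\varepsilon e$ gives $z_j^\varepsilon\le\varepsilon(1+\lambda^{\rm T}e)$. Since $\pi(z^\varepsilon)=v$, the number $\varepsilon z^\varepsilon_{j'}$ stays bounded away from zero. In particular $Z\cap Z'=\emptyset$.

Along a suitable sequence $\varepsilon\to0$, the vector $\varepsilon z^\varepsilon$ therefore converges to some $\rho\in\mathcal L$ with $\rho\ge0$ and support exactly $Z'$. Also $z_Z^\varepsilon\to0$, and $z_E^\varepsilon$ converges to a nonnegative vector. The projection of $\mathcal V$ onto the coordinates $E\cup Z$ is closed, so this limit lies in $\mathcal V_E$. Its products are the corresponding entries of $v$. This proves (R2).

Finally, let $z_E$ be a solution for $\mathcal V_E$. Extend it to a point of $\mathcal V$ that vanishes on $Z$, and add a large multiple of $\rho$. The result lies in $\mathcal F$ and has the same restriction to $E$, so one LO problem finds such a point. It solves (1), because every pair outside $E$ has a member in $Z$. □
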